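# Agreement of Least-Square and Likelihood Screenings in Binary Response Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary response can be screened by marginal least-square, logit or probit slopes. We determine when these methods choose the same $d$ out of $p$ weakly dependent normal predictors from $n$ observations. Every smooth, symmetric, strictly log-concave working link with bounded curvature has an order $k\in\{1,2,3\}$, which also depends on the class balance. Its agreement with least squares is governed by
$$\theta=c\,\{2\log(p/d)\}^{(k+1)/2}n^{-k/2},$$
with an explicit constant $c$. The two lists share a fraction $2\Phi(-\theta/2)+o_P(1)$ of their members. They therefore become almost disjoint once $\log p$ passes the order $n^{1/2}$, $n^{2/3}$ or $n^{3/4}$. For the usual list sizes, they are identical with probability tending to one if and only if $d\theta\to0$, and we find the limit law of the number of disagreements in the critical window. No link in the class stays closer to least squares than the logit.

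## 1. Introduction

When predictors far outnumber observations, an analysis often starts by ranking the predictors one at a time and keeping the first $d$. Fan and Lv (2008) rank by marginal correlation and suggest $d=n/\log n$. Fan and Song (2010) rank by the marginal maximum likelihood slope of a generalized linear model. Only the retained list is passed on to model building, so two screenings are interchangeable when their lists agree.

Chang (2014) compares least-square screening (LeSS) with sure independence screening under the logit link (SISL) and the probit link (SISP), relating their population slopes for normal predictors. His Table 2 shows something that a population calculation does not explain: in all six normal designs, the three methods have exactly the same success rate. This raises the question studied here. Do the three methods choose the same variables, and up to what dimension?

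Earlier comparisons are coarser. Li and Duan (1989) prove proportionality of population slopes under link misspecification. Owen and Roediger (2014) prove that least-square and likelihood slopes have the same sign in finite samples. Pirinen, Donnelly and Spencer (2013) approximately convert one slope into the other for small effects, and Kuchibhotla (2018) gives expansions of marginal M-estimators. Fan and Song (2010) call two screenings equivalent when both have the sure screening property and select sets of the same order of size. Equality of lists depends on the spacings between adjacent order statistics, and to our knowledge neither it nor the overlap has been determined.

Rankings under additive normal noise are studied by Zuk, Ein-Dor and Domany (2007), who compute top-list overlaps by a saddle point method, and by Ganassali, Lelarge and Massoulié (2022), who prove a zero–one law for rank preservation. In our problem both rankings come from the same data, so the size and law of the perturbation have to be derived.

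Section 2 defines the order of a link and describes this perturbation. Section 3 gives the theorems on the lists. Section 4 evaluates them for Chang's design, and Section 5 concludes. Proofs are in the appendices.

## 2. Working Links and Marginal Slopes

### 2.1 The Order of a Link

We observe $n$ independent copies of $(\mathbf X,Y)$ from the true model
$$\mathbf X\sim MVN(\mathbf 0,\Sigma),\qquad Y\mid\mathbf X\sim Ber\{H_T(\gamma_0+\gamma^T\mathbf X)\}.$$
Here $\Sigma$ is a $p\times p$ correlation matrix and $H_T$ is any strictly increasing c.d.f. We keep $H_T$, $\gamma_0$ and $\gamma^T\Sigma\gamma>0$ fixed as $n\to\infty$, so $\mu=P(Y=1)\in(0,1)$ is fixed. Write $\phi$ and $\Phi$ for the standard normal p.d.f. and c.d.f., and $C$ for constants that may change from line to line.

The working link $H$ need not equal $H_T$. We assume the following.

**(C1)** $H$ is a c.d.f. with six continuous derivatives, $0<H<1$, $H(-t)=1-H(t)$ and $-C\le(\log H)''<0$.

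**(C2)** $d\le n$, $d\to\infty$, $p/d\to\infty$ and $\log p=o(n)$.

The logit and probit links satisfy (C1). Put
$$\psi_1=(\log H)',\quad \psi_0=\{\log(1-H)\}',\quad \ell=\log\frac{H}{1-H},\quad a=H^{-1}(\mu),\quad \kappa=\frac{H'(a)}{\sqrt{\mu(1-\mu)}},$$
$$v_1=Var\{\psi_Y'(a)\},\qquad v_2=E\{\psi_Y''(a)^2\},\qquad v_3=E\{\psi_Y'''(a)^2\}.$$
The *order* of $H$ at $\mu$ is the least $k$ with $v_k>0$. Define
$$c=\frac1{\kappa^{k+1}}\sqrt{\frac{(k+1)v_k}{k!}},\qquad \rho=\sqrt{\frac{2\log(p/d)}n},\qquad \theta=c\sqrt n\,\rho^{k+1}.\tag{1}$$
By (C2), $\rho\to0$ and $n\rho^2\to\infty$.

**Proposition 1.** *Under (C1) the order exists, and $k=3$ is possible only if $\mu=1/2$. For every $\mu$, the logit link has the largest order, and the smallest $c$ among links of that order. The logit and probit values are those in Table 1.*

Table 1: Orders and constants

| Link | Balance | $k$ | $c$ |
|---|---|---|---|
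| probit | $\mu\ne1/2$ | 1 | $\sqrt{2\mu(1-\mu)}\,\lvert\ell''(a)\rvert/\kappa^2$ |
| probit | $\mu=1/2$ | 2 | $\sqrt{3/8}\,(4-\pi)$ |
| logit | $\mu\ne1/2$ | 2 | $\sqrt{3/2}\,\lvert1-2\mu\rvert/\sqrt{\mu(1-\mu)}$ |
| logit | $\mu=1/2$ | 3 | $\sqrt{8/3}$ |

### 2.2 The Likelihood Slope as a Random Threshold

For vectors in $\mathbb R^n$, write $\langle x,x'\rangle=n^{-1}\sum_ix_ix_i'$ and $\|x\|^2=\langle x,x\rangle$, and let $|x|$ be the Euclidean length. Functions act on vectors entrywise. Let $e_i=(y_i-\bar y)/\sqrt{\bar y(1-\bar y)}$ be the standardized response.

As in Fan and Lv (2008), each predictor column $x$ is standardized, so $\langle1,x\rangle=0$ and $\|x\|=1$. After changing its sign if necessary,
$$x=re+\sqrt{1-r^2}\,u,\qquad u\in\mathbb S=\{u:\ u\perp1,\ u\perp e,\ \|u\|=1\},\tag{2}$$
where $r\ge0$ is the absolute sample correlation. LeSS ranks by $r$. Likelihood screening ranks by $|\hat\beta|$, where $\hat\beta$ is the maximum likelihood slope in the working model $Y_i\sim Ber\{H(\beta_0+\beta x_i)\}$. We set $|\hat\beta|=\infty$ if the classes are separated.

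In the next two lemmas the responses are fixed, with $\bar y-\mu=o(\rho)$, and $n$ is large.

**Lemma 1.** *There is a constant $b_0>0$ and a continuously differentiable function $R(b,u)\in(0,Cb]$ on $(0,b_0]\times\mathbb S$, strictly increasing in $b$, such that*
$$|\hat\beta|>b\iff r>R(b,u).$$

Likelihood screening is thus correlation screening in which each predictor has its own threshold. For a normal predictor independent of $Y$, the direction $u$ is uniform on $\mathbb S$ and independent of $r$. The next lemma describes the resulting fluctuation of the threshold. Here $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

**Lemma 2.** *Let $u$ be uniform on $\mathbb S$ and put $\Delta_b(u)=n\rho\{R(b,u)-ER(b,u)\}$. Uniformly for $0<b,b'\le2\rho/\kappa$, and for $q\ge2$:*

(a) $ER(b,u)=\kappa b\{1+O(\rho)\}$.

(b) $\|\Delta_b\|_q\le C(\theta\sqrt q+\rho^2q)$ *and* $\|\Delta_b\|_q\le C_q\theta$.

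(c) $\|\Delta_b-\Delta_{b'}\|_q\le C_q\theta(\rho+|b-b'|/\rho)$.

(d) *If $\kappa b/\rho\to1$, then $\Delta_b/\theta$ converges in distribution to $N(0,1)$.*

(e) $|R(b,u)-R(b,u')|\le C\rho\|u-u'\|$ *for all* $u,u'\in\mathbb S$.

The proof identifies the source of the fluctuation. It is the difference between the two within-class variances when $k=1$, the within-class skewnesses when $k=2$, and the kurtosis when $k=3$.

## 3. Variable Screenings

Let $\mathcal L_{LS}$ and $\mathcal L_H$ hold the indices of the $d$ largest $r_j$ and the $d$ largest $|\hat\beta_j|$, with ties broken arbitrarily. The number of disagreements is
$$D=|\mathcal L_{LS}\setminus\mathcal L_H|.$$
Put $U=\gamma^T\mathbf X/\sqrt{\gamma^T\Sigma\gamma}$. We use a sparseness condition and a stronger version of it.

**(C3)** The indices split into a set $\mathcal M\supseteq\{j:\gamma_j\neq0\}$ and its complement $\mathcal N$, with
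$$n\,Var\{E(U\mid\mathbf X_{\mathcal N})\}\to0,\qquad |\mathcal M|+\lambda_{\max}(\Sigma)=o(d).$$

**(C4)** The eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, $|\mathcal M|=n^{o(1)}$, and $d=n^{1-o(1)}$.

No lower bound is placed on any individual marginal signal. The first theorem gives the overlap throughout the range $\log p=o(n)$.

**Theorem 1.** *Under (C1)–(C3),*
$$\frac{|\mathcal L_{LS}\cap\mathcal L_H|}d-2\Phi(-\theta/2)\to0\quad\text{in probability}.$$

The function $2\Phi(-\theta/2)$ is the tail dependence coefficient of the law that Hüsler and Reiss (1989) obtain for maxima of highly correlated normal pairs. The second theorem counts individual disagreements. Put $\Psi(x)=x\Phi(x)+\phi(x)$ and $\mathrm{Po}_m(z)=e^{-z}z^m/m!$.

**Theorem 2.** *Assume (C1)–(C4).*

(a) *If $d\theta\to0$, then $P(\mathcal L_{LS}=\mathcal L_H)\to1$.*

(b) *If $d\theta\to\lambda\in(0,\infty)$, then for every integer $m\ge0$,*
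$$P(D\le m)\to\lambda\int_{\mathbb R}\Phi(x)\,\mathrm{Po}_m(\lambda\Psi(x))\Big[\sum_{l=0}^{m-1}\mathrm{Po}_l(\lambda\Psi(-x))+\Phi(x)\,\mathrm{Po}_m(\lambda\Psi(-x))\Big]dx.$$
*In particular,*
$$P(\mathcal L_{LS}=\mathcal L_H)\to\lambda\int_{\mathbb R}\Phi(x)^2e^{-\lambda\{\Psi(x)+\Psi(-x)\}}dx\in(0,1).$$

(c) *If $d\theta\to\infty$, then $D/[d\{2\Phi(\theta/2)-1\}]\to1$ in probability.*

By passing to subsequences, the lists coincide with probability tending to one if and only if $d\theta\to0$. Substituting (1) gives Table 2.

Table 2: Agreement with LeSS when $d=\lfloor n/\log n\rfloor$

| Method | $P(D=0)\to1$ if and only if | Overlap falls from 1 to 0 at |
|---|---|---|
| SISP, $\mu\neq1/2$ | never | $\log p\asymp n^{1/2}$ |
| SISP, $\mu=1/2$; SISL, $\mu\ne1/2$ | $\log(p/d)=o\{(\log n)^{2/3}\}$ | $\log p\asymp n^{2/3}$ |
| SISL, $\mu=1/2$ | $\log p=o(n^{1/4}\sqrt{\log n})$ | $\log p\asymp n^{3/4}$ |

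The theorems also compare the two links. The number of disagreements is a metric on lists of size $d$, and Table 1 gives $\theta_{\rm logit}=O(\rho\,\theta_{\rm probit})$ for every $\mu$. By the triangle inequality, whenever $\theta_{\rm logit}\to0$, Theorems 1 and 2 hold for the pair SISL and SISP with $\theta=\theta_{\rm probit}$. For example, if $\mu\ne1/2$ and $n^{1/2}\ll\log p\ll n^{2/3}$, then SISL shares almost all of its variables with LeSS and almost none with SISP.

In moderate dimensions the disagreement does not reach the active predictors.

**Theorem 3.** *Under (C1)–(C4), if $\log(p/d)\le n^{0.3}$, then $P(\mathcal L_{LS}\cap\mathcal M=\mathcal L_H\cap\mathcal M)\to1$.*

We do not claim that the exponent $0.3$ is sharp.

## 4. Numerical Illustration

The AR1 design of Chang (2014) has $\sigma_{ij}=2^{-|i-j|}$, four active predictors among the first 15, and $\gamma_0=0$, so $\mu=1/2$. Take $\mathcal M=\{1,\dots,15+\lceil\log_2n\rceil\}$. By the Markov property, $Var\{E(U\mid\mathbf X_{\mathcal N})\}=O(n^{-2})$, so (C3) and (C4) hold. Table 3 evaluates (1) at his sample sizes. Its entries are values of the asymptotic formula, not simulation results.

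Table 3: Values of $d\theta$ for $p=1000$

| $(n,d)$ | $(100,21)$ | $(200,37)$ | $(500,80)$ |
|---|---|---|---|
| SISP | 2.4 | 1.6 | 1.0 |
| SISL | 2.0 | 0.9 | 0.3 |

These values lie in the critical window of Theorem 2(b). For standardized columns they suggest lists that are identical or differ in a variable or two. Theorem 3 says that such differences rarely involve an active predictor, which is consistent with the identical success rates he reports.

## 5. Concluding Remarks

The working link can change which variables are screened even when the predictors are normal. The effect is measured by the single number $\theta$, which depends only on $n$, $p$, $d$, the class proportion and the working link. When $d\theta$ is small, LeSS reproduces the likelihood list without iterative fitting. Although the logit and probit links are often treated as interchangeable, in this problem the logit is closer to least squares than to the probit.

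Our conditions place the cutoff among predictors that are nearly independent of the response. They exclude compound symmetry, and lists filled by strong signals, as is presumably the case in Chang's leukemia example. They also exclude working links that are not log-concave, such as the Student-$t$. These cases and non-normal predictors are left open.

## Appendix A. Proofs of the Theorems

### Preliminaries

It suffices to argue along subsequences. Since $n\rho^2\to\infty$, there is a sequence $\epsilon_n\to0$ with $P(|\bar y-\mu|\le\epsilon_n\rho)\to1$. We work on this event.

The Kullback–Leibler divergence of the law of the $n$ copies of $(U,\mathbf X_{\mathcal N})$ from the product of its two marginals is
$$-\tfrac n2\log[1-Var\{E(U\mid\mathbf X_{\mathcal N})\}]\to0.$$
The response depends on $\mathbf X$ only through $U$. By Pinsker's inequality, statements in probability about the responses and the columns in $\mathcal N$ may therefore be proved as if the two were independent. All means and variances of counts over $\mathcal N$ are computed in this way, given the responses.

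For every measurable set $E$ of columns,
$$Var\,\#\{j\in\mathcal N:X_j\in E\}\le\lambda_{\max}(\Sigma)\;E\,\#\{j\in\mathcal N:X_j\in E\}.\tag{3}$$
This is a standard consequence of the Hermite expansion. The covariance of the $j$th and $l$th indicators is $\sum_{m\ge1}h_m\sigma_{jl}^m$, where $h_m\ge0$ and $\sum_mh_m\le P(X_j\in E)$. By Schur's inequality, each entrywise power of $\Sigma$ has norm at most $\lambda_{\max}(\Sigma)$.

For $j\in\mathcal N$, the density of $r_j$ is $C_n(1-r^2)^{(n-4)/2}$ on $(0,1)$, with $C_n\asymp\sqrt n$. It is decreasing and log-concave. For $n^{-1/2}\ll t\ll1$, integration by parts gives
$$P(r_j>t)\sim C_n(1-t^2)^{(n-2)/2}/(nt),$$
so the hazard rate is asymptotic to $nt$. Define $r_*$ by $|\mathcal N|P(r_j>r_*)=d$. Then $r_*\sim\rho$.

Put $S_j=n\rho(r_j-r_*)$ for all $j$, and $T(s)=P(S_j>s)/P(S_j>0)$ for $j\in\mathcal N$. The hazard estimate, together with the monotonicity of the hazard rate and of the density, gives
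$$T(0)=1,\qquad T'(s)\to-e^{-s}\ \text{locally uniformly},\qquad |T'(s)|\le2e^{2|s|}\ \text{a.e.}\tag{4}$$

For $s=o(n\rho^2)$, define $b(s)$ by $ER(b(s),u)=r_*+s/(n\rho)$. By Lemma 2(a), it exists and $\kappa b(s)\sim\rho$. Write $\Delta_j(s)=\Delta_{b(s)}(u_j)$. Lemma 1 gives
$$\mathcal B(s):=\{j:|\hat\beta_j|>b(s)\}=\{j:S_j>s+\Delta_j(s)\}.\tag{5}$$
For $j\in\mathcal N$, the variable $S_j$ is independent of the function $\Delta_j(\cdot)$. If $\theta$ is bounded, then summing the exponential series with Lemma 2(b) and $\rho\to0$ gives
$$Ee^{M|\Delta_j(s)|}=O(1)\quad\text{for each fixed }M.\tag{6}$$

Finally, deleting the columns in $\mathcal M$ before screening changes $D$ by at most $2|\mathcal M|$.

### Proof of Theorem 1

Delete $\mathcal M$ and let $\mathcal A=\{j:S_j>0\}$. By (3), $|\mathcal A|=d+O_P(\sqrt{d\lambda_{\max}})$.

Suppose first that $\theta\to\theta_0<\infty$, and take $s=\theta^2/2$. The sets $\mathcal A$ and $\mathcal L_{LS}$ are nested, and so are $\mathcal B(s)$ and $\mathcal L_H$. Hence
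$$\big|2D-|\mathcal A\triangle\mathcal B(s)|\big|\le\big||\mathcal A|-d\big|+\big||\mathcal B(s)|-d\big|.$$
Put $V=T(s+\Delta_j(s))-1$. By (5),
$$E|\mathcal B(s)|-d=d\,EV,\qquad E|\mathcal A\triangle\mathcal B(s)|=d\,E|V|.$$
By (4), (6) and Lemma 2(b), $V/\theta$ is bounded in $L^2$. By Lemma 2(d), it converges in distribution to $(e^{\theta_0\zeta-\theta_0^2/2}-1)/\theta_0$ with $\zeta\sim N(0,1)$, read as $\zeta$ when $\theta_0=0$. Therefore
$$EV=o(\theta),\qquad E|V|\sim2\{2\Phi(\theta/2)-1\}.$$
Applying (3) and restoring $\mathcal M$,
$$D=d\{2\Phi(\theta/2)-1\}\{1+o(1)\}+O_P\big(\sqrt{d\lambda_{\max}}+|\mathcal M|\big).\tag{7}$$
The last term is $o_P(d)$, which proves this case.

Now suppose that $\theta\to\infty$. Fix $M>0$ and take $s=M\theta$, which is $o(n\rho^2)$. For every fixed $K>0$,
$$E|\mathcal B(s)|/d\ge T(-K)\,P\{\Delta_j(s)\le-s-K\}\to e^K\Phi(-M).$$
So $E|\mathcal B(s)|/d\to\infty$, and (3) shows that $\mathcal L_H\subseteq\mathcal B(s)$ with probability tending to one. On the other hand,
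$$E|\mathcal A\cap\mathcal B(s)|/d=E\,T\big(\max\{0,s+\Delta_j(s)\}\big)\to\Phi(-M).$$
Since $M$ is arbitrary, $|\mathcal L_{LS}\cap\mathcal L_H|=o_P(d)$. ∎

### Proof of Theorem 3

For a raw column $X_j\in\mathbb R^n$, let $Z_j=e^TX_j/\sqrt n$, and let $W_j$ be the projection of $X_j$ on $\{1,e\}^\perp$. Then
$$|Z_j|=|W_j|\,\frac{r_j}{\sqrt{1-r_j^2}},\qquad u_j=\mathrm{sign}(Z_j)\frac{W_j}{\|W_j\|}.\tag{8}$$
Put $\eta=n^{-1/8}$. We first show that, with probability tending to one, every $j\in\mathcal M$ satisfies
$$\{S_j>\eta\text{ and }j\in\mathcal B(\eta)\}\quad\text{or}\quad\{S_j<-\eta\text{ and }j\notin\mathcal B(-\eta)\}.\tag{9}$$
Note that $\rho\le2n^{-0.35}$ and $\eta/(n\rho)=o(n^{-5/8})$. Let $\omega_j=Corr(X_j,U)$. Then $Corr(X_j,Y)=\omega_j\,Corr(U,Y)$, and the last factor is a positive constant.

If $|\omega_j|\ge n^{-1/3}$, Chebyshev's inequality for the sample moments gives $r_j\ge n^{-1/3}/C$, except with probability $O(n^{-1/3})$. All thresholds on $r_j$ in (9) are $O(\rho)$, so the first alternative holds.

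If $|\omega_j|<n^{-1/3}$, write the column as $\omega_j\mathbf U+\sqrt{1-\omega_j^2}\,\xi$. Here $\mathbf U=(U_1,\dots,U_n)^T$, and $\xi$ is standard normal and independent of $\mathbf U$ and the responses. Given $\mathbf U$, the responses and $W_j$, the variable $Z_j$ is normal with variance at least $1/2$. By (8),
$$P(|r_j-r_*|\le n^{-3/5})=O(n^{-1/10}).$$
Let $\tilde u$ be the normalized projection of $\xi$ on $\{1,e\}^\perp$, which is uniform on $\mathbb S$. Except with probability $O(1/n)$, one of $\|u_j\pm\tilde u\|$ is at most $Cn^{-1/3}$. By Lemma 2(e), replacing $u_j$ by the corresponding $\mp\tilde u$ changes $R$ by $O(n^{-2/3})$. By Lemma 2(b), $R(b,\pm\tilde u)$ has standard deviation $O(\rho/\sqrt n)$. Hence
$$|R(b(\pm\eta),u_j)-r_*|<n^{-3/5}$$
except with probability $O(n^{-1/2})$. A union bound over the $n^{o(1)}$ members of $\mathcal M$ proves (9).

Next, $\theta=O(\sqrt n\rho^2)=o(\eta)$ and $\sqrt d+|\mathcal M|=o(d\eta)$. By (3)–(6) and Lemma 2(b), the sets $\{j:S_j>\pm\eta\}$ and $\mathcal B(\pm\eta)$ have sizes $d\mp d\eta\{1+o_P(1)\}$. With probability tending to one, each list therefore lies between its level sets at $\eta$ and $-\eta$. The theorem now follows from (9). ∎

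### Proof of Theorem 2

If $d\theta>d^{0.55}$, part (c) follows from (7) when $\theta$ is bounded, and from Theorem 1 when $\theta\to\infty$. So assume $\theta\le d^{-0.45}$. Since $\theta\ge c\sqrt n\rho^4$, this implies $\rho\le n^{-1/5}$ for large $n$.

If $\log(p/d)>n^{0.3}$, then $d\theta\ge n^{0.1-o(1)}\gg|\mathcal M|$. We are then in case (c), and we delete $\mathcal M$. Otherwise we keep $\mathcal M$ and use (9). Define
$$w=d^{-2/5},\qquad\mathcal W=\{j\in\mathcal N:|S_j|\le w\},\qquad K=d-\#\{j:S_j>w\},\qquad\zeta_j=-\Delta_j(0)/\theta.$$
We call $\mathcal W$ the window and $\zeta_j$ the mark of $j$.

*Step 1: counts and marks.* Since $dw\gg\sqrt d+|\mathcal M|$, (3) and (4) give
$$|\mathcal W|=2dw\{1+o_P(1)\},\qquad K=dw\{1+o_P(1)\}.$$
Apply (3) to $\#\{j\in\mathcal W:\zeta_j\le x\}$ and use Lemma 2(d). It follows that the empirical distribution of the marks in $\mathcal W$ converges in probability to $\Phi$. By Lemma 2(b), their empirical second moment is $O_P(1)$.

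*Step 2: reduction to the window.* By (4)–(6), the Cauchy–Schwarz inequality and Lemma 2(b), the expected number of $j\in\mathcal N$ with $S_j<-w$ and $j\in\mathcal B(-w/2)$ is at most
$$Cd\,P\{|\Delta_j(-w/2)|>w/2\}^{1/2}\le C_qd(\theta/w)^{q/2}.$$
This tends to zero for large $q$, because $\theta/w\le d^{-0.05}$. The same bound applies to $S_j>w$ with $j\notin\mathcal B(w/2)$. Use also (9), $w<\eta$ and the monotonicity of $\mathcal B$. With probability tending to one, for all $j\notin\mathcal W$ and $|s|\le w/2$,
$$|S_j|>w,\qquad\text{and}\qquad j\in\mathcal B(s)\iff S_j>w.\tag{10}$$

For $|s|\le w$, Lemma 2(a) gives $|b(s)-b(0)|/\rho=O(\rho+w)$. Lemma 2(c) then gives $\|\Delta_j(s)-\Delta_j(0)\|_q\le C_q\theta n^{-1/5}$. Take a grid in $[-w,w]$ of mesh at most $\theta n^{-1/10}$ with polynomially many points. Apply Markov's inequality at each point with $q$ large, and interpolate using the monotonicity of $s+\Delta_j(s)$. Since $\Delta_j(\cdot)$ is independent of $S_j$ and $E|\mathcal W|\le n$, a union bound gives
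$$\max_{j\in\mathcal W}\sup_{|s|\le w}|\Delta_j(s)-\Delta_j(0)|=o_P(\theta).\tag{11}$$

*Step 3: the positions in the window are almost independent and uniform.* In this step we use the true joint law. Let $\mathcal F$ be generated by the responses, all column means, all $W_j$, the signs of all $Z_j$, the set $\mathcal W$, and the $Z_j$ with $j\notin\mathcal W$. Then $K$ and the marks are $\mathcal F$-measurable.

The response depends on $\mathbf X$ only through the columns in $\mathcal M$. Hence, given $\mathcal F$, the vector $(Z_j)_{j\in\mathcal W}$ has density proportional to $\exp(-Z^T\Sigma^{-1}Z/2)$ on a product of intervals determined by (8). Since $\log p=o(n)$, we have $\max_j|W_j|\le2\sqrt n$ with probability tending to one. The intervals then have length at most $\delta=Cw/(\sqrt n\rho)$. Because $\log p\le n\rho^2+\log n$,
$$|\mathcal W|\,\delta^2\log p=O_P(dw^3\log n)=o_P(1).\tag{12}$$

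For $j\in\mathcal N$, the variable $(\Sigma^{-1}\mathbf X)_j$ is independent of $\mathbf X_{\mathcal M}$, and hence of $Y$. So $(\Sigma^{-1}Z)_j$ is centered normal with bounded variance, and the maximum of its absolute value over $\mathcal N$ is $O_P(\sqrt{\log p})$. Let $z^0$ be $Z$ with the coordinates in $\mathcal W$ replaced by the midpoints of their intervals. This vector is $\mathcal F$-measurable, and the same bound holds for $\Sigma^{-1}z^0$ because $|Z-z^0|=o_P(1)$.

The conditional density is proportional to
$$\exp\Big\{-\sum_{j\in\mathcal W}(\Sigma^{-1}z^0)_j(z_j-z_j^0)+O(|\mathcal W|\delta^2)\Big\}.$$
Under the uniform law the summands are independent and centered. By Hoeffding's lemma and (12), the moment generating function of their sum tends to one at each fixed argument. The density relative to the uniform law therefore tends to one in $L^2$.

The change of variables (8) from $Z_j$ to $S_j$ has a log-Jacobian that varies by $O(w/n)$ per coordinate, which is negligible in total. Thus, up to an error $o_P(1)$ in total variation, the $S_j$ with $j\in\mathcal W$ are independent and uniform on $[-w,w]$ given $\mathcal F$. By coupling, we may take them to be exactly so.

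*Step 4: the count near the cutoff.* Let $\tau$ be the $(K+1)$th largest $S_j$ in the window. With probability tending to one, $\mathcal L_{LS}=\{j:S_j>\tau\}$. By Step 1, $\tau=o_P(w)$. For fixed $x$, put
$$N^+(x)=|\mathcal L_{LS}\setminus\mathcal B(\tau+\theta x)|,\qquad N^-(x)=|\mathcal B(\tau+\theta x)\setminus\mathcal L_{LS}|.$$
The set $\mathcal B(\tau+\theta x)$ either contains $\mathcal L_H$ or is contained in it. Hence
$$\min\{N^+(x),N^-(x)\}\le D\le\max\{N^+(x),N^-(x)\}.\tag{13}$$

Let $t_j=(S_j-\tau)/\theta$. By (10), only the window contributes to $N^\pm(x)$. By (11), a member $j$ of the window lies in $\mathcal B(\tau+\theta x)$ exactly when $t_j+\zeta_j>x+o_P(1)$, with the error uniform in $j$.

Given $\mathcal F$ and $\tau$, one $t_j$ equals zero. The others form independent uniform samples on the two sides of zero, each with intensity $d\theta\{1+o_P(1)\}$. The marks are assigned to these points by a uniform random permutation. By the second-moment bound of Step 1, for large $M$ the points with $|t_j|>M$ contribute a conditional expectation $O_P(d\theta/M)$ to $N^\pm(x)$. We may therefore restrict to $|t_j|\le M$ and let $M\to\infty$ afterwards.

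If $d\theta\to0$, only the point at zero matters. So $P\{N^+(x)=N^-(x)=0\}\to\Phi(x)$. Letting $x\to\infty$ in (13) proves (a).

If $d\theta\to\infty$, the laws of large numbers for binomial counts and for sampling without replacement give
$$\frac{N^\pm(0)}{d\theta}\to\int_0^\infty\Phi(-t)\,dt=\frac1{\sqrt{2\pi}}$$
in probability. Since $2\Phi(\theta/2)-1\sim\theta/\sqrt{2\pi}$, (13) proves (c).

If $d\theta\to\lambda$, the marked points converge to a Poisson process of rate $\lambda$, with an extra point at zero and independent $N(0,1)$ marks. The finite-dimensional laws of $N^\pm$ therefore converge to those of two independent processes $N_\infty^\pm$. The process $N_\infty^+$ is Poisson with cumulative intensity
$$\lambda\int_0^\infty\Phi(x-t)\,dt=\lambda\Psi(x).$$
The variable $N_\infty^-(x)$ is the sum of independent Poisson$(\lambda\Psi(-x))$ and $Ber\{\Phi(-x)\}$ variables.

The difference $N_\infty^+-N_\infty^-$ increases from $-\infty$ to $\infty$ by unit jumps. It thus vanishes on an interval, where both processes equal $D_\infty=\max_x\min\{N_\infty^+(x),N_\infty^-(x)\}$. A sufficiently fine and wide finite grid meets this interval with probability close to one. So (13) implies that $D$ converges in distribution to $D_\infty$.

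Finally, $D_\infty\le m$ exactly when $N_\infty^-\le m$ at the $(m+1)$th jump of $N_\infty^+$. That jump has density $\lambda\Phi(x)\mathrm{Po}_m(\lambda\Psi(x))$, which gives the formula in (b). The limit for $m=0$ is less than one because $N_\infty^+(0)$ and $N_\infty^-(0)$ are both positive with positive probability. ∎

## Appendix B. Proofs for Section 2

### Proof of Proposition 1

Write $\chi_l=\psi_Y^{(l)}(a)$, so that $\chi_0=\kappa(Y-\mu)/\sqrt{\mu(1-\mu)}$. Differentiating $H+(1-H)=1$ repeatedly gives the Bartlett identities
$$E(\chi_1+\chi_0^2)=0,\qquad E(\chi_2+3\chi_0\chi_1+\chi_0^3)=0,$$
$$E(\chi_3+4\chi_0\chi_2+3\chi_1^2+6\chi_0^2\chi_1+\chi_0^4)=0.$$
If $v_1=0$, then $\chi_1=-\kappa^2$, and
$$v_2\ge(E\chi_2)^2=(E\chi_0^3)^2=\frac{\kappa^6(1-2\mu)^2}{\mu(1-\mu)}.$$
If also $v_2=0$, then $\mu=1/2$ and $a=0$. By symmetry $\chi_3$ is then constant, and the last identity gives $\chi_3=2\kappa^4$. So $k=3$ and $c=\sqrt{8/3}$.

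For the logit link, $\psi_y=y-H$. Hence $v_1=0$ and $\chi_2$ is constant, so equality holds in the bound on $v_2$. This proves the optimality statement and the logit rows.

In general, $v_1=\mu(1-\mu)\ell''(a)^2$ and $\ell''(a)=\psi_1'(a)-\psi_1'(-a)$. For the probit link, $\psi_1=\phi/\Phi$ is strictly convex (Sampford, 1953), so $v_1=0$ exactly when $a=0$. At $a=0$ we have $\kappa^2=2/\pi$, and the equation $\psi_1'(t)=-\psi_1(t)\{t+\psi_1(t)\}$ gives $|\chi_2|=\kappa(4/\pi-1)$. This proves the probit rows. ∎

### Proof of Lemma 1

Let $a_n$ and $\kappa_n$ be $a$ and $\kappa$ with $\mu$ replaced by $\bar y$. Let $A_l$ be the vector with entries $\psi_{y_i}^{(l)}(a_n)$. Then $A_0=\kappa_ne$ and $\langle1,A_1\rangle=-\kappa_n^2$.

For a given slope $b$, the likelihood has a unique maximizing intercept $\hat a$, which solves $\langle1,\psi_y(\hat a+bx)\rangle=0$. Since $\psi_0$ and $\psi_1$ are Lipschitz, $|\langle1,\psi_y(\hat a)\rangle|\le Cb$. The function $t\mapsto\langle1,\psi_y(t)\rangle$ decreases, vanishes at $a_n$, and has derivative bounded away from zero near $a_n$. Hence $|\hat a-a_n|\le Cb$ for small $b$, uniformly in $x$.

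The profile score is
$$F(b,r,u)=\langle x,\psi_y(\hat a+bx)\rangle.$$
Let $\psi$ and $\psi'$ denote the vectors evaluated at $\hat a+bx$, and put $\tilde x=\langle x,\psi'\rangle/\langle1,\psi'\rangle$. Implicit differentiation gives
$$\partial_bF=\langle(x-\tilde x)^2,\psi'\rangle<0,\qquad n\nabla_xF=g:=\psi+b(x-\tilde x)\psi'.$$
Since $F(0,r,u)=\kappa_nr\ge0$, we have $\hat\beta\ge0$, which is the sign property of Owen and Roediger (2014). Moreover, $\hat\beta>b$ exactly when $F(b,r,u)>0$.

Each $\psi_y'$ is smooth and bounded, so $|\psi_y'(a_n+z)-\psi_y'(a_n)|\le C|z|$ for all $z$. It follows that $\tilde x=O(1)$, $\|g-\kappa_ne\|\le Cb$ and $F=\kappa_nr+O(b)$, uniformly in $(r,u)$. For $0\le r\le1/2$,
$$\partial_rF=\big\langle g,\ e-ru/\sqrt{1-r^2}\big\rangle=\kappa_n+O(b).\tag{14}$$
For small $b>0$, therefore, $F$ is negative at $r=0$, strictly increasing on $[0,1/2]$, and positive for $r\ge Cb$. Let $R(b,u)$ be its unique zero. The implicit function theorem gives the remaining claims. ∎

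### Proof of Lemma 2

The sphere $\mathbb S$ has radius $\sqrt n$ and dimension $n-3$, so it satisfies a logarithmic Sobolev inequality with a bounded constant. By Aida and Stroock (1994), every Lipschitz function $f$ on $\mathbb S$ satisfies
$$\|f-Ef\|_q\le C\sqrt q\,\big\||\nabla f|\big\|_q,\qquad q\ge2,\tag{15}$$
where $\nabla$ is the spherical gradient. We also use that every fixed moment of $u_i$ is bounded, and that $Eu_i^2=1+O(1/n)$.

Put $B_1=A_1+\kappa_n^2$, $B_2=A_2$ and $B_3=A_3$. These vectors lie in the span of $1$ and $e$, and $B_{1i}=(y_i-\bar y)\ell''(a_n)$. If $k\ge2$, then $\ell''(a)=0$. If $k=3$, then also $\psi_0''(a)=\psi_1''(a)=\ell'''(a)=0$. Since $a_n-a=o(\rho)$,
$$\max_i|B_{li}|=o(\rho^{k-l})\quad(l<k),\qquad\|B_k\|^2\to v_k.\tag{16}$$

*The mean.* Evaluate everything at $r=R(b,u)=O(b)$. Then $\langle A_1,x\rangle=O(b)$, so $\tilde x=O(b)$. Expanding the intercept equation gives
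$$0=-\kappa_n^2(\hat a-a_n)+b\langle A_1,x\rangle+O(b^2),$$
so $\hat a-a_n=O(b^2)$. Expanding $F=0$ now gives
$$0=\kappa_nR+b\langle A_1,u^2\rangle+O\Big(b^2n^{-1}\sum_i(1+|u_i|^3)\Big).$$
Taking expectations proves (a).

*The gradient.* With $z_i=b\sqrt{1-r^2}\,u_i$, we have $g_i=G_{y_i}(z_i)$, where
$$G_y(z)=\psi_y(a_n+\alpha_y+z)+(z+\alpha_y')\,\psi_y'(a_n+\alpha_y+z).$$
The numbers $\alpha_y$ and $\alpha_y'$ are $O(\rho^2)$, uniformly in $u$. Put
$$J_y(z)=G_y(z)-G_y(0)+2\kappa_n^2z,\qquad\Gamma_i=J_{y_i}(z_i).$$
The projection $P_u$ on the tangent space of $\mathbb S$ annihilates $1$, $e$ and $u$, so $P_ug=P_u\Gamma$. By (14),
$$\nabla R=-\{\kappa^{-1}+O(\rho)\}\,n^{-1}P_u\Gamma.\tag{17}$$

Since $\psi_y'$ is smooth and bounded, $|J_y(z)|\le C|z|$ for all $z$. Thus $\|\Gamma\|\le C\rho$, and (17) proves (e). Differentiating at zero and using (16),
$$J_{y_i}'(0)=2B_{1i}+O(\rho^2|B_{2i}|+\rho^4)=2B_{1i}+O(\rho^k),$$
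$$J_{y_i}^{(l)}(0)=(l+1)B_{li}+O(\rho^2),\qquad l=2,3.$$
Use Taylor's theorem for $|z|\le1$ and the linear bound for $|z|>1$. With $f(z)=\min(|z|,|z|^k)$, we obtain, everywhere on $\mathbb S$,
$$|\Gamma_i|\le C\{\rho^k+f(\rho u_i)\},\tag{18}$$
$$\Gamma_i=\sum_{l=1}^3\frac{l+1}{l!}\,b^lB_{li}u_i^l+O\{\rho^{k+1}(1+u_i^4)\}.\tag{19}$$

*Moments.* By (17) and (18),
$$|\nabla\Delta_b|\le C\sqrt n\,\rho\,\{\rho^k+\|f(\rho u)\|\}.$$
The $L^q$ norm of $\|f(\rho u)\|$ is at most $C_q\rho^k$. This function of $u$ is also $3\rho/\sqrt n$-Lipschitz for the Euclidean distance, so by (15) its $L^q$ norm is at most $C(\rho^k+\rho\sqrt{q/n})$. Applying (15) to $\Delta_b$ proves both bounds in (b).

*The leading term.* Put $Q_l=\langle B_l,u^{l+1}\rangle-E\langle B_l,u^{l+1}\rangle$. By (15),
$$\|Q_l\|_q\le C_qn^{-1/2}\max_i|B_{li}|.\tag{20}$$
The gradient of $Q_l$ is $(l+1)n^{-1}P_u(B_lu^l)$. Comparing this with (17) and (19), and applying (15) to the difference, gives
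$$\Big\|\Delta_b+\frac{n\rho}\kappa\sum_{l=1}^3\frac{b^l}{l!}Q_l\Big\|_q\le C_q\theta\rho.\tag{21}$$
Together with (16) and (20), this proves (c). It also shows that the terms with $l\ne k$ contribute $o_P(\theta)$ to $\Delta_b$.

Let $\mathrm{He}_m$ be the monic Hermite polynomial of degree $m$. On $\mathbb S$ we have $\langle B_1,1\rangle=0$, $\langle B_2,u\rangle=0$ and $\langle1,u^2\rangle=1$. When $k=3$, the entries of $B_3$ tend uniformly to $2\kappa^4$, and the bound used in (20) lets us replace them by that constant. In each case, therefore, $u^{k+1}$ may be replaced by $\mathrm{He}_{k+1}(u)$ in the definition of $Q_k$.

Represent $u_i=(\xi_i-\bar\xi_{y_i})/\hat\sigma$, where the $\xi_i$ are independent $N(0,1)$, the $\bar\xi_y$ are their class means, and $\hat\sigma$ normalizes. Both $\bar\xi_y$ and $\hat\sigma-1$ are $O_P(n^{-1/2})$. A Taylor expansion gives
$$\sqrt n\,\langle B_k,\mathrm{He}_{k+1}(u)\rangle=\sqrt n\,\langle B_k,\mathrm{He}_{k+1}(\xi)\rangle+o_P(1).$$
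The centering term is negligible because $E\,\mathrm{He}_{k+1}'(\xi_i)=0$. The scaling term is negligible because $E\,\xi_i\mathrm{He}_{k+1}'(\xi_i)=0$ when $k\ge2$, and because $\langle B_1,1\rangle=0$ when $k=1$.

By the central limit theorem, the right side converges to $N(0,(k+1)!\,v_k)$. The left side has bounded variance, so its mean tends to zero, and $\sqrt nQ_k$ has the same limit. Substituting into (21) with $b\sim\rho/\kappa$, and comparing with (1), proves (d). ∎
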